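# Almost-Optimal Adaptation from Human Feedback in Meta-Reinforcement Learning via Preference-Order Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many preference queries a meta-trained agent needs in order to adapt to a new task. The convergence theorem of Xu & Zhu (2025) bounds a density at the true task embedding, but does not bound the suboptimality of the adapted policy after finitely many queries. We propose a deterministic adaptation procedure that works for every bounded set of policy embeddings in $\mathbb R^d$ and compares only policies from that set. It finds a $\delta$-optimal policy with $(d\log(1/\delta))^{1+o(1)}$ queries. The exponent is optimal in $d$ and $\log(1/\delta)$ jointly, while the best earlier bound that we know for arbitrary sets is quadratic in both. When preferences between policies of value gap at most $\eta$ are adversarial, the regret increases by $\tilde O(\sqrt d)\,\eta$. We also characterize the cost of going below this level in terms of the approximate rank of the identity matrix.

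## 1. Introduction

Meta-reinforcement learning (meta-RL) with adaptation from human feedback first trains a family of policies, and then selects a member of the family for a new task by asking a human to compare behaviors (Ren et al., 2022). The method POEM (Xu & Zhu, 2025) represents each task by a reward embedding and a policy embedding, whose inner products determine the preferences. Its main theorem states that the density of the surviving candidates at the true embedding grows with the number of queries, and that the candidates converge in distribution under an exact oracle.

This leaves open how many queries produce a good policy. The difficulty is that the agent can show the human only those policies that its decoder produces. If arbitrary vectors could be compared, $O(d\log(d/\delta))$ queries would suffice (Ge et al., 2024). For an arbitrary feasible set, the known approach is sieving (Kane et al., 2017; Cohen-Addad et al., 2025), whose cost is quadratic in $d\log(1/\delta)$.

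*Table 1. Queries needed for regret $\delta$ under oracle error $\eta$. The number $N(d,\alpha)$ is defined in Section 6.*

| | Oracle error | Queries |
|---|---|---|
| POEM | any $\eta$ | no regret bound |
| Sieving | $\eta=0$ | $\tilde O(d^2\log^2(1/\delta))$ |
| **Theorem 1** | $\eta\le\delta/\tilde O(\sqrt d)$ | $(d\log(1/\delta))^{1+o(1)}$, necessary and sufficient |
| **Theorem 2(a)** | $\eta\le\alpha\delta/16$ | $N(d,\alpha)\cdot\mathrm{poly}(d,1/\alpha,\log(1/\delta))$ sufficient |
| **Theorem 2(b)** | $\eta\ge3\alpha\delta$ | $\Omega(N(d,\alpha))$ necessary |

**Main contribution.** We replace the density guarantee by a worst-case regret guarantee, using a new query rule. From the rate perspective, $k$ queries give regret $5d\exp(-k^{1-o(1)}/d)$ under an exact oracle, and no algorithm can beat $\exp(-O(k/d))$. From the robustness perspective, we determine the trade-off between queries and oracle error, up to a constant factor in the error and a polynomial factor in the queries. From the assumption perspective, we need neither a Gaussian task prior nor continuity or invertibility of the embedding maps. The results concern query complexity, and computation is unrestricted.

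**Related works.** Appendix A discusses earlier results and credits the techniques that we borrow.

## 2. Problem Statement

**Embeddings.** In POEM, a task embedding $z$ has a reward embedding $f_r(z)\in\mathbb R^d$ and a policy embedding $f_\pi(z)\in\mathbb R^d$. The policy decoded from $z'$ has score $S(z,z')=\langle f_r(z),f_\pi(z')\rangle$ on task $z$. When tasks share their dynamics and are embedded by reward vectors and occupancy measures, this score is the accumulated reward.

Let $X$ be the image of $f_\pi$, and let $w$ be the reward embedding of the new task. The agent knows $X$ but not $w$. We write $w(x)=\langle w,x\rangle$ and take $d\ge2$.

**Assumption 1.** *The set $X$ is bounded, and scores are scaled so that $w(x)-w(x')\le1$ for all $x,x'\in X$.*

**Preference oracle.** A query is a pair of points of $X$, and the oracle declares one of them the winner.

**Assumption 2.** *If $x$ wins against $x'$, then $w(x)\ge w(x')-\eta$. Subject to this, answers may be adversarial and may depend on the history.*

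This is exactly the error model (9) of Xu & Zhu (2025) with tolerance $\epsilon$, under the substitution $\eta=\log\frac{1+2\epsilon}{1-2\epsilon}$.

**Adaptation from human feedback.** The agent outputs $\hat x\in X$ and incurs
$$\mathrm{Reg}(\hat x)\triangleq\sup_{x\in X}w(x)-w(\hat x).$$
Let $K(d,\delta,\eta)$ be the least query budget for which some randomized algorithm attains regret at most $\delta$ with probability at least $2/3$, on every instance satisfying Assumptions 1 and 2.

For comparison, Theorem 2 of Xu & Zhu (2025) says that $k$ queries multiply the density at the true embedding by at least $(C_12^{-k}+C_2\eta)^{-1}$. A candidate set of small mass can still contain tasks with very different optimal policies, so this does not bound the regret. We measure regret because the embedding itself is not identifiable: $w$ and $2w$ give the same exact answers.

## 3. Method Overview

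The method maintains an approximate preference order on the policies and repeatedly refines it. It has two modules, each motivated by an insight.

**Insight 1.** Along a sorted list, the score differences of consecutive policies sum to the range of the scores. A short sorted list therefore controls the scores of many unqueried policies. Module (i), the *pass*, uses this to halve the error of an order. Its cost is essentially a log-determinant volume of the policy set, which is $O(d\log(d/\delta))$.

Repeating the pass $\log(1/\delta)$ times would pay for the whole volume at every precision level.

**Insight 2.** To set aside policies that are worse than a prefix $U$ of the order, it suffices to sort to the precision of the score range of $U$. This is a smaller instance of the same problem, whose volume is the *difference* between the volumes of the whole set and of $U$. Module (ii), the *recursive sort*, solves such instances for a fixed schedule of volume differences. The useful differences are unknown, but their sum telescopes.

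## 4. Preference-Order Refinement

### 4.1. Accurate orders

Fix $\delta\in(0,1)$. Translate $X$ so that it contains $0$. Choose a basis of its span from $X-X$ whose absolute determinant is at least half the supremum. We use the coordinates of this basis and the dual coordinates for $w$, padded with zeros to dimension $d$. Cramer's rule and Assumption 1 give
$$\|x-x'\|_\infty\le2\quad(x,x'\in X),\qquad \|w\|_\infty\le1. \tag{1}$$

Take one point of $X$ from each occupied cell of a grid of side $\delta/(4d)$. This gives $X_0\subseteq X$ with $|X_0|\le(9d/\delta)^d$. Define
$$\rho(x)\triangleq\max_{y\in X_0}w(y)-w(x),\qquad R(A)\triangleq\max_{x\in A}\rho(x).$$
Then $\mathrm{Reg}(x)\le\rho(x)+\delta/4$. All sets of policies below are subsets of $X_0$.

An order on $A$ is **$r$-accurate** if
$$\rho(x)\le\max\{2\rho(x'),\,r\}\quad\text{whenever $x$ precedes $x'$.}$$
Accuracy is inherited by subsets, and every order on $A$ is $R(A)$-accurate. The first point of an $r$-accurate order on $X_0$ has $\rho\le r$.

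A list is **$\beta$-sorted for $u$** if $u(y')\le u(y)+\beta$ whenever $y$ precedes $y'$.

**Lemma 1.** *There is a deterministic procedure that inserts points one at a time into a list, without reordering earlier entries. While the list has at most $n$ entries, each insertion uses at most $2(1+\log_2n)$ queries and the list is $4\eta(1+\log_2n)$-sorted for $w$.*

### 4.2. Volume

Let $\mathcal W(A)$ be the convex hull of $\{vv^\top:v\in A-A\}$. For a positive definite *tolerance* $B$, define
$$V(A|B)\triangleq\max_{W\in\mathcal W(A)}\log\frac{\det(B+W)}{\det B},\qquad V(\emptyset|B)\triangleq-\infty.$$
For nonempty $A$, the volume is nonnegative, nondecreasing in $A$ and nonincreasing in $B$. Let $M_A=B+W$ for a maximizer $W$, and write $\|w\|_B=\sqrt{w^\top Bw}$.

**Lemma 2.** *Let $\emptyset\ne U\subseteq A$.*

*(a) The map $a\mapsto V(A|e^{-a}B)$ is convex and $d$-Lipschitz.*

*(b) For every $\theta>0$, $\;V(A|\theta M_U)\le V\big(A\,\big|\,B/(1+1/\theta)\big)-V(U|B)$.*

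*(c) $\|w\|_{M_U}\le\|w\|_B+R(U)$.*

*(d) Every order on $A$ is $2e^{V(A|B)/2}\|w\|_B$-accurate.*

### 4.3. The pass

Set
$$\Phi_0=2d\log(5d/\delta),\quad \ell=\log_2\Phi_0,\quad \gamma=\tfrac1{100},\quad g_0=\tfrac{\gamma^4}{256},\quad \sigma=\tfrac{g_0}6 .$$
The following quantities are used only in the analysis:
$$n_0=203\Big(2+\frac{\Phi_0}{\sigma^2g_0}\Big),\qquad \beta_0=4\eta(1+\log_2n_0),\qquad \zeta=\frac{\beta_0\sqrt{n_0}}{\sigma},$$
$$t(B)\triangleq\max\{\sqrt d\,\|w\|_B,\ \zeta\}.$$
Note that $t(c^2B)\le c\,t(B)$ for $c\ge1$.

Given $A$ and $B$, let $D=d+|A|$ and lift each $x\in A$ to
$$\tilde x=(B^{-1/2}x/\sqrt d,\ \sigma e_x)\in\mathbb R^D .$$
The private coordinate $e_x$ will absorb oracle errors. The *edges* of a list $Y=(y_1,\dots,y_n)$ are the pairs $(y_i,y_{i+1})$, with $y_{n+1}=y_1$. For an invertible $D\times D$ matrix $H$, define
$$f_Y(H)\triangleq\tfrac12(\|H\|_F^2-D)-\log|\det H|+\sum_{i=1}^n\|H(\tilde y_i-\tilde y_{i+1})\|. \tag{2}$$

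**Algorithm 1** Pass over an ordered set $A$ with tolerance $B$

1. Let $Y$ consist of the first point of $A$.
2. For each further $x\in A$, in the input order:
   - Let $H$ minimize $f_Y$. For each edge $(y,y')$, put $a=H(\tilde y-\tilde x)$ and $b=H(\tilde x-\tilde y')$.
   - If some edge has $\|a\|+\|b\|-\|a+b\|<\gamma^2$, choose one and give $x$ the label $(y,y',\lfloor\lambda/\gamma\rfloor)$, where $\lambda=\|a\|/(\|a\|+\|b\|)$.
   - Otherwise, insert $x$ into $Y$ by Lemma 1.
3. For each label, insert into $Y$ the first point that received it. This point is the *anchor* of all points with that label. An unlabeled point is its own anchor.
4. Order $A$ by the positions of the anchors in $Y$, breaking ties arbitrarily.

**Proposition 1.** *Suppose $V(A|B)\le\Phi_0$. A pass uses $O\big((1+V(A|B))\,\ell\big)$ queries. For every $r$, it turns an $r$-accurate order into a $\max\{r/2,\,t(B)\}$-accurate order.*

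The proofs for this section are in Appendix B.1.

## 5. Recursive Sorting

Set
$$Q=2^{10+\lceil\sqrt{\ell\log\ell}\,\rceil},\qquad s=256d,\qquad\theta=2dQ,$$
and let $j_0$ be the least power of two with $4^{j_0}\ge s+1$.

**Algorithm 2** $\mathrm{Sort}(A,B,\Phi)$

**Require:** a *budget* $\Phi$ with $V(A|B)\le\Phi\le\Phi_0$.

1. Let $j$ be the least power of two with $j\ge\Phi+1$, and let $\omega$ be any order on $A$.
2. While $\Phi>Q$ and $j>j_0$, set $j\leftarrow j/2$ and then $\omega\leftarrow\mathrm{Stage}(A,B,\Phi,j,\omega)$.
3. Apply $j$ passes with tolerance $B$ to $\omega$, and return the result.

A stage works with
$$B'=4^jB,\qquad g=\frac{\Phi}{Qj}.$$
Inside a stage, $V(\cdot)$ means $V(\cdot|B')$, and the matrices $M_U$ are defined relative to $B'$. The stage shrinks a working copy of $A$ by *retiring* suffixes of orders, and each retired suffix keeps its internal order. It uses two operations.

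**Reorder$(A)$.** Apply three passes with tolerance $M_A/s$ to any order on $A$.

**Cut$(\omega',G)$**, for an order $\omega'$ on the working set $A$ and a *gap* $G\ge g$.

1. Let $U$ be the shortest prefix of $\omega'$ with $V(U)\ge V(A)-G$.
2. Call $\mathrm{Sort}(A,\theta M_U,2G)$, and apply $\lceil\log_4(\theta s)\rceil$ passes with tolerance $M_U/s$ to its output.
3. In the resulting order, keep the shortest prefix containing $U$ and retire the rest.

Let $2^{\nu(i)}$ be the largest power of two dividing $i$.

**Algorithm 3** $\mathrm{Stage}(A,B,\Phi,j,\omega)$

1. While $A\neq\emptyset$, run the following *window*:
   - Set $v\leftarrow V(A)$.
   - For $i=1,\dots,16j$, perform $\mathrm{Cut}(\mathrm{Reorder}(A),\,2^{\nu(i)}g)$ and then $\mathrm{Cut}(\omega|_A,\,g)$.
   - In $\mathrm{Reorder}(A)$, keep the longest prefix, possibly empty, of volume at most $v-jg$. Retire the rest.
2. Return the concatenation of the retired suffixes, with the most recently retired first.

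**Proposition 2.** *Every call $\mathrm{Sort}(A,B,\Phi)$ that meets its requirement returns a $t(B)$-accurate order. A call with budget $\Phi_0$ uses at most $\Phi_0\exp(O(\sqrt{\ell\log\ell}))$ queries.*

The proof is in Appendix B.2.

## 6. Guarantees for Adaptation from Human Feedback

The adaptation algorithm outputs the first point of $\mathrm{Sort}\big(X_0,(\tfrac{\delta}{2d})^2I,\Phi_0\big)$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\delta\in(0,1)$ and $\Phi_0=2d\log(5d/\delta)$. There is a universal constant $C$ such that the following hold.*

*(a) The algorithm is deterministic, does not use $\eta$, and makes at most*
$$\Phi_0\exp\Big(C\sqrt{\log\Phi_0\,\log\log\Phi_0}\Big)$$
*queries. Its output satisfies*
$$\mathrm{Reg}(\hat x)\le\delta+C\eta\sqrt{\Phi_0}\,\log\Phi_0 .$$

*(b) For $\delta\le1/8$, we have $K(d,\delta,0)\ge\frac{d-1}2\log_2\frac1{4\delta}$. Consequently, for $\delta\le 1/8$ and $\eta\le\delta/(4C\sqrt{\Phi_0}\log\Phi_0)$,*
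$$K(d,\delta,\eta)=\big(d\log(1/\delta)\big)^{1+o(1)}\qquad\text{as }d\log(1/\delta)\to\infty .$$

The proof is in Appendix B.3. The lower bound in (b) is the standard counting bound.

Given a budget of $k$ queries and the tolerance $\eta$, take $\delta$ as small as the budget allows subject to $\delta\ge\eta$. Theorem 1 then gives a counterpart of the POEM bound for the quality of the policy:
$$\mathrm{Reg}(\hat x)\le5d\,\exp\big(-k^{1-o(1)}/d\big)+\tilde O(\sqrt d)\,\eta ,$$
where $\tilde O$ hides logarithms of $d/\eta$. Since the algorithm is deterministic, the same output has this guarantee for every $w$ that satisfies Assumption 1 and is consistent with the answers.

We next consider regret below $\sqrt d\,\eta$. Let $N(d,\alpha)$ be the largest order of a real square matrix that has rank at most $d$, unit diagonal, and off-diagonal entries in $[-\alpha,\alpha]$.

**Theorem 2.** *Let $\alpha\in(0,1/5]$ and $\delta\in(0,1/2]$. Write $N=N(d,\alpha)$ and $L=\log(5d/\delta)$.*

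*(a) If $\eta\le\alpha\delta/16$, then $K(d,\delta,\eta)=O\big(N\,d^3L^2\alpha^{-1}\log^3(NdL/\alpha)\big)$.*

*(b) If $\eta\ge3\alpha\delta$, then $K(d,\delta,\eta)\ge N/3-1/2$.*

The proof is in Appendix B.4. Random sign vectors give $N(d,\alpha)\ge\lfloor e^{d\alpha^2/4}\rfloor$. The rank bound of Alon (2009) gives $\log N(d,\alpha)=O(d\alpha^2\log(1/\alpha))$ for $d^{-1/2}\le\alpha\le1/5$. In particular $\log N=O(d)$, so the factor multiplying $N$ in (a) is polynomial.

The two theorems locate a threshold at regret $\sqrt d\,\eta$, up to logarithms. Above it, almost linearly many queries suffice. Below it, the number of queries grows exponentially in $d\eta^2/\delta^2$.

## 7. Conclusion

We have shown that adaptation from preferences over an arbitrary policy family takes $(d\log(1/\delta))^{1+o(1)}$ queries, and we have characterized the additional cost of oracle error. The algorithms use an exponentially large net and large constants, so they are not proposed as practical replacements for POEM. It remains open whether the subpolynomial factor in Theorem 1 can be removed.

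## References

Ajtai, M., Feldman, V., Hassidim, A., and Nelson, J. Sorting and selection with imprecise comparisons. arXiv:1501.02911, 2015.

Alon, N. Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing*, 18:3–15, 2009.

Awerbuch, B. and Kleinberg, R. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. *STOC*, 2004.

Cohen-Addad, V., d'Orsi, T., Gupta, A., et al. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.

Du, S. S., Kakade, S. M., Wang, R., and Yang, L. F. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

Ge, L., Juba, B., and Vorobeychik, Y. Learning linear utility functions from pairwise comparison queries. arXiv:2405.02612, 2024.

Hopkins, M., Kane, D., Lovett, S., and Mahajan, G. Point location and active learning: Learning partitions almost optimally. *FOCS*, 2020.

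Kane, D., Lovett, S., Moran, S., and Zhang, J. Active classification with comparison queries. *FOCS*, 2017.

Kane, D., Lovett, S., and Moran, S. Near-optimal linear decision trees for k-SUM and related problems. *Journal of the ACM*, 2019.

Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

Lattimore, T., Szepesvári, C., and Weisz, G. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

Lewis, D. R. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 1978.

Luby, M., Sinclair, A., and Zuckerman, D. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 1993.

Munro, J. I., Papadakis, T., and Sedgewick, R. Deterministic skip lists. *SODA*, 1992.

Nanongkai, D., Lall, A., Das Sarma, A., and Makino, K. Interactive regret minimization. *SIGMOD*, 2012.

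Parys, P. Parity games: Zielonka's algorithm in quasi-polynomial time. *MFCS*, 2019.

Ren, Z., Liu, A., Liang, Y., Peng, J., and Ma, J. Efficient meta reinforcement learning for preference-based fast adaptation. *NeurIPS*, 2022.

Trevisan, C. Sorting and selection in rounds with adversarial comparisons. arXiv:2310.09483, 2023.

Xie, M., Wong, R. C.-W., and Lall, A. Strongly truthful interactive regret minimization. *SIGMOD*, 2019.

Xu, S. and Zhu, M. Meta-reinforcement learning with adaptation from human feedback via preference-order-preserving task embedding. *ICML*, 2025.

Zilberstein, I., Anagnostides, I., Sollie, Z. W., Kilic, A., and Sandholm, T. Preference elicitation for policy optimization and application to aligning heart transplantation with human values. arXiv:2608.28620, 2026.

# Appendix

## A. Related works

**From synthetic queries to feasible queries.** Nanongkai et al. (2012) and Ge et al. (2024) elicit linear utilities at nearly optimal rates by constructing the alternatives shown to the user. Hopkins et al. (2020) obtain near-linear bounds for point location with arbitrary linear queries. Such queries need not correspond to decoded policies. Xie et al. (2019) require feasible alternatives and obtain optimal bounds in dimension two.

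**Comparisons over arbitrary sets.** The closest result to Theorem 1 is that of Cohen-Addad et al. (2025), which builds on the inference dimension of Kane et al. (2017). It optimizes over a finite set $P$ of conic dimension $k$ with $O(k\log k\log|P|)$ exact comparisons. For approximate optimization on a net, the bounds on both $k$ and $\log|P|$ are about $d\log(1/\delta)$. Zilberstein et al. (2026) work this out on the positive sphere and obtain $O(d^2\log^2(1/\delta)\log(d\log(1/\delta)))$ queries. They also study bounded response errors.

**Imprecise feedback.** Assumption 2 is the comparison model of Ajtai et al. (2015). For *value* queries with bounded error, the $\sqrt d$ amplification and the exponential lower bound are due to Du et al. (2020) and Lattimore et al. (2020). Theorem 2(b) is a direct transfer of their construction to comparisons. The new part of Theorem 2 is the upper bound from comparisons alone.

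**Sources of the techniques.**

- The basis in (1) is a barycentric spanner (Awerbuch & Kleinberg, 2004), and $V$ is a regularized D-optimal design value (Kiefer & Wolfowitz, 1960).
- The function (2) is a regularized form of the variational problem for $\ell_1$ Lewis weights (Lewis, 1978).
- Inference from consecutive differences of a sorted list comes from Kane et al. (2017). The sampling argument in Appendix B.4 follows that work and Kane et al. (2019).
- Lemma 1 analyzes a deterministic skip list (Munro et al., 1992) under imprecise comparisons.
- The gap schedule is in the spirit of universal restart schedules (Luby et al., 1993) and of the precision-bounded recursion of Parys (2019).

## B. Analysis and Proof

### B.1. Preference-order refinement

#### B.1.1. Proof of Lemma 1

**Heights.** Each entry has a height, and a new entry has height $0$. After each insertion, for $h=0,1,\dots$ in turn, if three entries of height $h$ have no taller entry between them, raise the middle one to height $h+1$. This maintains two properties:

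- Every contiguous segment has at most two entries of its maximal height.
- If entries of height above $h$ exist, then each gap that they form, including the two end gaps, contains an entry of height $h$.

The second property bounds all heights by $\log_2n$. Heights never decrease.

**Insertion.** To place $x$, start with the whole list as a bracket, and process the heights $h$ in decreasing order. The interior of the bracket has no entry taller than $h$, so it has at most two entries of height $h$. Compare them with $x$ from left to right, stopping at the first that loses. Move the left end of the bracket to the last entry that beat $x$, and the right end to the entry that lost, whenever these exist.

This takes at most $2(1+\log_2n)$ queries. For every $h$, the nearest entry of height at least $h$ on the left of $x$ has beaten $x$, and the nearest such entry on its right has lost to $x$.

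**Error.** Take distinct entries $y$ before $y'$, and consider the moment just before the younger of them was inserted. Among the entries then present in the closed interval $[y,y']$, let $h$ be the maximal height, and let $c\in\{1,2\}$ be the number attaining it. Call $2h+c$ the *signature* of the pair.

A *move* replaces the younger endpoint by the nearest of these $c$ entries. It follows a comparison that was won by the entry on the left, so it contributes error at most $\eta$. A move shrinks the interval and goes back in time, so it cannot increase the signature.

Suppose a move neither merges the endpoints nor lowers the signature. Then the installed endpoint is still present at the new moment, so the next move replaces the other endpoint. Both endpoints are now among the $c$ tallest entries. Either they coincide, or the younger one is absent at the next moment and the signature drops.

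The endpoints therefore merge within $2(2\log_2n+2)$ moves, which gives $w(y')\le w(y)+4\eta(1+\log_2n)$. □

#### B.1.2. Proof of Lemma 2

(a) The function is a maximum of functions $\sum_{i=1}^d\log(1+e^a\lambda_i)$ with $\lambda_i\ge0$. Each of these is convex and $d$-Lipschitz.

(b) Write $M_U=B+W_U$. For $W\in\mathcal W(A)$, we have $W_U+W/\theta=(1+1/\theta)W'$ for some $W'\in\mathcal W(A)$. The claim follows from
$$\log\frac{\det(\theta M_U+W)}{\det(\theta M_U)}=\log\frac{\det(B+(1+1/\theta)W')}{\det B}-V(U|B).$$

(c) For $v\in U-U$ we have $|w(v)|\le R(U)$. Hence $\|w\|_{M_U}^2\le\|w\|_B^2+R(U)^2$.

(d) For $v\in A-A$, taking $W=vv^\top$ gives $1+v^\top B^{-1}v\le e^{V(A|B)}$. Thus $|w(v)|\le c\triangleq e^{V(A|B)/2}\|w\|_B$. For any $x,x'\in A$, it follows that $\rho(x)\le\rho(x')+c\le\max\{2\rho(x'),2c\}$. □

#### B.1.3. Proof of Proposition 1

Change coordinates so that $B=I$, and write $t=t(B)$. In terms of the singular values $\varsigma_i$ of $H$, the first two terms of (2) equal $\sum_i[(\varsigma_i^2-1)/2-\log\varsigma_i]$. Hence $f_Y$ attains a minimum $\Psi(Y)\ge0$.

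**Step 1: the minimizer.** Let $H$ be a minimizer, and put $\Delta_i=\tilde y_i-\tilde y_{i+1}$ and $z_i=H\Delta_i$. Differentiating $f_Y(TH)$ at $T=I$ gives
$$HH^\top+\sum_{z_i\ne0}\frac{z_iz_i^\top}{\|z_i\|}=I. \tag{3}$$
In particular, $\|z_i\|\le1$.

For $p\in\mathbb R^D$, let $q=H^{-\top}p$. By (3), $\|p\|\le\|q\|$ and
$$\|q\|^2=\|p\|^2+\sum_{z_i\neq0}\frac{\langle q,z_i\rangle^2}{\|z_i\|}\le\|q\|\Big(\|p\|+\sum_i|\langle p,\Delta_i\rangle|\Big).$$
Therefore, for all $p,v\in\mathbb R^D$,
$$|\langle p,v\rangle|\le\|Hv\|\Big(\|p\|+\sum_i|\langle p,\Delta_i\rangle|\Big). \tag{4}$$

**Step 2: each insertion in line 2 raises $\Psi$ by at least $g_0$.** Wherever $x$ is inserted, it splits one edge $(y,y')$. Let $a,b$ be the vectors of this edge, and let $Y'$ be the new list.

The functions $f_Y$ and $f_{Y'}$ are invariant under left multiplication by orthogonal matrices. By polar decomposition, it suffices to bound $f_{Y'}(TH)$ for symmetric positive definite $T$. We have
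$$f_{Y'}(TH)=f_Y(TH)+e(T),\qquad e(T)\triangleq\|Ta\|+\|Tb\|-\|T(a+b)\|\ge0 .$$
Since $x$ received no label, $e(I)\ge\gamma^2$.

The function $T\mapsto f_Y(TH)+\log\det T$ is convex, and by (3) its gradient at $I$ is $I$. Hence
$$f_Y(TH)\ge\Psi(Y)+\sum_i(\tau_i-1-\log\tau_i),$$
where the $\tau_i$ are the eigenvalues of $T$. Every summand is nonnegative.

Put $\kappa=\gamma^2/8$. If some $|\tau_i-1|>\kappa$, the sum is at least $\kappa^2/4=g_0$. Otherwise, using $\|a+b\|\le1$,
$$e(T)\ge(1-\kappa)e(I)-2\kappa\|a+b\|\ge\gamma^2/2\ge g_0 .$$
Thus $\Psi(Y')\ge\Psi(Y)+g_0$.

**Step 3: the number of queries.** Suppose line 2 ends with $n$ entries. Let
$$W=\frac1n\sum_i(y_i-y_{i+1})(y_i-y_{i+1})^\top\in\mathcal W(A),\qquad H_0=(I+W/\sigma^2)^{-1/2}.$$
Evaluate (2) at $H_0\oplus I$. The first term is nonpositive. The second is at most $V(A|I)/(2\sigma^2)$, because $\log(1+cu)\le c\log(1+u)$ for $c\ge1$ and $u\ge0$.

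The mean of $\|H_0(y_i-y_{i+1})\|^2$ is $\mathrm{tr}(WH_0^2)\le d\sigma^2$. The third term is therefore at most $(1+\sqrt2)\sigma n\le g_0n/2$. With Step 2, this gives
$$(n-1)g_0\le\frac{V(A|I)}{2\sigma^2}+\frac{g_0n}2,\qquad\text{so}\qquad n\le2+\frac{V(A|I)}{\sigma^2g_0}.$$

Fewer than $2n$ edges ever occur in line 2, and each has at most $101$ labels. The final list thus has at most $203n\le n_0$ entries. Lemma 1 gives the query bound and shows that $Y$ is always $\beta_0$-sorted.

**Step 4: every point is close in score to its anchor.** Let $P(x)=\max\{2\rho(x),r\}$. All points up to $x$ in the input order have $\rho\in[0,P(x)]$.

Suppose $x$ is labeled with the edge $(y,y')$ and parameter $\lambda$, at a time when the list is $(y_1,\dots,y_n)$. Put $m_i=\max_{k\ge i}w(y_k)$. The sequence $m_i$ is nonincreasing, has range at most $P(x)$, and satisfies $0\le m_i-w(y_i)\le\beta_0$. Define
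$$p=\Big(\sqrt d\,w,\ \ \sigma^{-1}\sum_i\big(m_i-w(y_i)\big)e_{y_i}\Big).$$
Then $\langle p,\tilde y_i\rangle=m_i$ and $\langle p,\tilde x\rangle=w(x)$. Moreover, $\|p\|\le2t$ and $\sum_i|\langle p,\Delta_i\rangle|\le2P(x)$.

For $v=(1-\lambda)\tilde y+\lambda\tilde y'-\tilde x$, the choice of $\lambda$ and the labeling condition give
$$\|Hv\|^2=\|(1-\lambda)a-\lambda b\|^2=\lambda(1-\lambda)\big((\|a\|+\|b\|)^2-\|a+b\|^2\big)\le\gamma^2 .$$
By (4) and $\beta_0\le\gamma t$,
$$|w(x)-(1-\lambda)w(y)-\lambda w(y')|\le\gamma\big(3t+2P(x)\big).$$

The anchor of $x$ comes no later than $x$ in the input order, so it satisfies the same bound with its own parameter. The two parameters differ by at most $\gamma$, and $|w(y)-w(y')|\le P(x)$. Therefore
$$|w(x)-w(\mathrm{anchor}(x))|\le\gamma\big(6t+5P(x)\big). \tag{5}$$
For unlabeled points, (5) is trivial.

**Step 5: accuracy.** Suppose $x$ precedes $x'$ in the output and $\rho(x)>\max\{2\rho(x'),r/2,t\}$. Then $P(x),P(x')\le2\rho(x)$, so both errors in (5) are at most $16\gamma\rho(x)$. The anchors are $\beta_0$-sorted and $\beta_0\le\gamma\rho(x)$. Hence
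$$\rho(x)-\rho(x')\le33\gamma\rho(x)<\rho(x)/2,$$
which is a contradiction. □

### B.2. Recursive sorting

We prove Proposition 2 by induction on the height of the recursion. Every gap satisfies $G\le16jg$, so every recursive call has budget
$$2G\le32\Phi/Q\le\Phi/\sqrt Q. \tag{6}$$
Calls with budget at most $Q$ make no recursive calls, so the height is finite.

Algorithm 2 maintains the invariant that $\omega$ is $t(4^jB)$-accurate. This holds initially by Lemma 2(d), since $2e^{\Phi/2}\le2^j$. Given the invariant, the final $j$ passes produce a $t(B)$-accurate order.

For correctness, it remains to analyze one stage. Write $t=t(B')$. The input $\omega$ is $t(4^jB')$-accurate, hence $2^jt$-accurate. We must show that the output is $t$-accurate.

#### B.2.1. Reorder and Cut

**The requirements hold.** Since $j\le2\Phi$, we have $G\ge g\ge1/(2Q)=d/\theta$. Lemma 2(a,b) gives
$$V(A|\theta M_U)\le V(A)+d/\theta-V(U)\le2G,$$
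so the recursive call is legitimate.

Since $s+1\le4^{j_0}\le4^j$, Lemma 2(b) also gives $V(A|M_U/s)\le V(A|B)\le\Phi_0$, so Proposition 1 applies to all passes. Using convexity between the tolerances $B'$ and $B'/4^j=B$, we obtain the sharper bound
$$V(A|M_U/s)\le G+V(A|B'/4^{j_0})-V(A|B')\le G+\frac{j_0\Phi}{j}. \tag{7}$$
The same bounds hold for Reorder, with $U=A$ and $G=0$.

**Accuracy.** By Lemma 2(c),
$$t(M_U/s)\le\max\Big\{\zeta,\ \frac{\|w\|_{B'}+R(U)}{16}\Big\}\le\max\{t,\,R(U)/8\}.$$
Hence Reorder$(A)$ is $\max\{t,R(A)/8\}$-accurate.

In a Cut, the recursive output has accuracy $t(\theta M_U)\le\sqrt{\theta s}\;t(M_U/s)$ by induction. After the passes, the order is $\max\{t,R(U)/8\}$-accurate. Every kept point lies at or before a point of $U$, so
$$R(\text{kept set})\le\max\{2R(U),\,t\}. \tag{8}$$

**Valid retirements.** Call the retirement of a suffix *valid* if $\rho(x)\le\max\{2\rho(x'),t\}$ for every retired $x'$ and every $x$ preceding it in that order. If all retirements in a stage are valid, the output of the stage is $t$-accurate.

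**Lemma 3.** *Retiring a suffix of a $\max\{t,a\}$-accurate order is valid if $a\le t$, or if some point $u$ at or before the first retired point has $\rho(u)>a$.*

*Proof.* The first case is immediate, so let $a>t$ and let $x'$ be retired. Either $u=x'$ or $a<\rho(u)\le\max\{2\rho(x'),a\}$. In both cases $2\rho(x')>a$. Accuracy then gives $\rho(x)\le2\rho(x')$ for every $x$ before $x'$. □

Every Cut is valid. To see this, apply Lemma 3 with $a=R(U)/8$ and a point $u\in U$ attaining $R(U)$.

#### B.2.2. One window

For nonempty $A$, let $A^-=\{x\in A:\rho(x)\le R(A)/8\}$. If $A'\subseteq A$, then $A'^-\subseteq A^-$.

Let $A_0$ be the working set at the start of a window, and let $A_i$ be the working set after the two cuts of iteration $i$. These sets are nonempty and nested. Write $R_i=R(A_i)$, $G_i=2^{\nu(i)}g$ and $T=16j$.

**Lemma 4.** *Either $R_T\le8t$ or $V(A_T^-)\le V(A_0)-jg$.*

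*Proof.* Suppose that neither holds. Then, for all $i$,
$$R_i>8t\qquad\text{and}\qquad V(A_i^-)>V(A_0)-jg. \tag{9}$$
In particular, each $A_i^-$ is nonempty. We first show what each of the two cuts achieves.

**(i) If $G_i\ge V(A_{i-1})-V(A_{i-1}^-)$, then $R_i\le R_{i-1}/2$.**

The order used in the first cut is $R_{i-1}/8$-accurate. Its shortest prefix containing $A_{i-1}^-$ has volume at least $V(A_{i-1})-G_i$, so that prefix contains $U$. Hence $R(U)\le R_{i-1}/4$, and (8) gives the claim.

**(ii) If $R_i>2^{j+1}t$, then $V(A_i^-)<V(A_{i-1})-g$.**

Let $U$ be the prefix of $\omega$ used in the second cut, and let $u_0$ be its last point. By (8), $R(U)\ge R_i/2>2^jt$. Since $\omega$ is $2^jt$-accurate, every $x'$ at or after $u_0$ has $\rho(x')\ge R(U)/2\ge R_i/4$. Thus $A_i^-\subseteq U\setminus\{u_0\}$. By the minimality of $U$, this set has volume less than $V(A_{i-1})-g$.

**Epochs.** Define $0=i_0<i_1<\dots<i_m=T$ as follows. The index $i_{k+1}$ is the first $i>i_k$ with $R_i\le R_{i_k}/2$, or is $T$ if there is none. For the epochs $k=0,\dots,m-1$, put
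$$E_k=V(A_{i_k})-V(A^-_{i_{k+1}})\ge0 .$$
If $k+4\le m-1$, then $R_{i_{k+4}}\le R_{i_{k+1}}/8$, so $A_{i_{k+4}}\subseteq A^-_{i_{k+1}}$. The sum of the $E_k$ over each residue class modulo $4$ therefore telescopes. By (9),
$$\sum_kE_k<4jg. \tag{10}$$

If $i_k<i<i_{k+1}$, then $R_i>R_{i_k}/2\ge R_{i-1}/2$. By (i) and monotonicity of $V$, this implies $G_i<E_k$. We now bound the lengths of two kinds of epochs.

*Epochs with $E_k>g$.* Let $2^a$ be the least power of two with $2^ag\ge E_k$. No multiple of $2^a$ lies strictly between $i_k$ and $i_{k+1}$, so $i_{k+1}-i_k\le2^a<2E_k/g$. By (10), these epochs have total length at most $8j$.

*Epochs with $E_k\le g$.* Each has length one, since $G_i\ge g$ for all $i$. By (ii) and (9), it ends with $8t<R_{i_{k+1}}\le2^{j+1}t$. Every epoch except possibly the last halves $R$, so there are at most $j$ such epochs.

Hence $16j=T\le9j$, which is a contradiction. □

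Consider the last retirement of the window, and put $a=R_T/8$. The order used there is $\max\{t,a\}$-accurate. If $a\le t$, the retirement is valid by Lemma 3.

Otherwise, Lemma 4 gives $V(A_T^-)\le V(A_0)-jg$. If anything is retired, the kept prefix together with the first retired point has volume greater than $V(A_0)-jg$. It therefore contains a point outside $A_T^-$, and Lemma 3 again shows that the retirement is valid.

Each window lowers the volume by at least $jg=\Phi/Q$, so a stage has at most $Q+1$ windows. This proves correctness.

#### B.2.3. Number of queries

A call with budget at most $Q$ makes $O(Q)$ passes and uses $O(Q^2\ell)$ queries. Now consider a call with budget $\Phi>Q$. The quantities $j_0$, $\log(\theta s)$ and $\log j$ are all $O(\ell)$.

A window makes $32j$ cuts, whose gaps sum to
$$16jg+g\sum_{i=1}^{16j}2^{\nu(i)}=O(\ell\Phi/Q).$$
Each cut, together with its Reorder if it has one, makes $O(\ell)$ passes outside its recursive call. By (7), each of these passes costs $O((1+G+\ell\Phi/j)\ell)$. Since $j\le2\Phi$, the passes of a window cost $O(\ell^3\Phi)$.

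The call has $O(\ell)$ stages, $O(Q\ell)$ windows and $O(Q\Phi)$ children. Charge to the call its own passes and the cost of all children with budget at most $Q$. The charge is $O(Q^3\ell^4\Phi)$. The budgets of all its children sum to at most $C'\ell^2\Phi$, for a universal constant $C'\ge1$.

By (6), the recursion has depth $h\le2\ell/\log_2Q$. The total number of queries is therefore
$$O(Q^3\ell^4)\,(h+1)\,(C'\ell^2)^h\,\Phi_0=\Phi_0\exp\big(O(\sqrt{\ell\log\ell})\big).$$
This completes the proof of Proposition 2. □

### B.3. Proof of Theorem 1

*Proof of (a).* Let $B_0=(\delta/2d)^2I$. By (1), $\mathrm{tr}\,W\le4d$ for every $W\in\mathcal W(X_0)$. The AM–GM inequality gives
$$V(X_0|B_0)\le d\log(1+16d^2/\delta^2)\le\Phi_0 .$$
Also $\sqrt d\,\|w\|_{B_0}\le\delta/2$. Proposition 2 gives the query bound and $\rho(\hat x)\le\max\{\delta/2,\zeta\}$. The regret bound follows from $\mathrm{Reg}(\hat x)\le\rho(\hat x)+\delta/4$ and $\zeta=O(\eta\sqrt{\Phi_0}\log\Phi_0)$. □

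*Proof of (b).* Let $X$ be the sphere of radius $1/2$, and let $w$ be a uniformly random unit vector. An output at angle $\varphi$ from $w$ has regret $(1-\cos\varphi)/2$. Regret at most $\delta$ forces $\varphi\le\pi/2$ and $\sin^2\varphi\le4\delta$.

A spherical cap of angular radius $\varphi\le\pi/2$ has measure at most $\frac12\sin^{d-1}\varphi$. For each random seed, an algorithm with $k$ queries has at most $2^k$ possible outputs. Its success probability is thus at most $2^{k-1}(4\delta)^{(d-1)/2}$, which gives the lower bound.

An exact oracle is admissible for every $\eta$, so this lower bound holds for all $\eta$. The matching upper bound follows from (a) with $\delta/2$ in place of $\delta$, since $\Phi_0=O(d\log(1/\delta)\log d)$. □

### B.4. Proof of Theorem 2

We use the following result, stated in our notation.

**Sorting theorem** (Trevisan, 2023, Theorem 1.5). *Under Assumption 2, there is a randomized algorithm that orders $n$ items with $O(n\log^2n)$ comparisons and returns a $4\eta$-sorted list with probability greater than $1-n^{-2}$.*

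For part (a), put $r=\delta/2$ and $\beta=\alpha r/2\ge4\eta$. A nonempty list $Y$, with repetitions allowed, **excludes** a point $x$ if
$$u(x)\le\max_{y\in Y}u(y)+r$$
for every $u$ with $\|u\|_\infty\le1$ for which $Y$ is $\beta$-sorted. Exclusion can be decided without queries. If a sublist excludes $x$, then so does the whole list.

**Lemma 5.** *There is an integer $m=\Theta(Nd^2L/\alpha)$ such that, in every list, at most $m$ entries are not excluded by the list of the other entries.*

*Proof.* Let $x_1,\dots,x_n$ be the entries that are not excluded, in list order. Each has a witness $u_i$ with $\|u_i\|_\infty\le1$ such that

- the list $(x_k)_{k\ne i}$ is $\beta$-sorted for $u_i$, and
- $u_i(x_i)>u_i(x_k)+r$ for all $k\ne i$.

For odd $i<n$, put $a_i=u_i(x_i-x_{i+1})>r$. For $k<i$, the value $u_i(x_k)$ lies between $u_i(x_{i+1})-\beta$ and $u_i(x_i)$. Hence
$$|u_i(x_k-x_{k'})|\le2a_i\qquad(k,k'<i). \tag{11}$$

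Let $q=\lceil8d/\alpha\rceil$ and $b=(2q+1)N+1$. Divide the list into consecutive blocks of $2b$ entries, ignoring an incomplete last block.

*Claim: every block contains an odd index $i$ and two entries whose difference $v$ satisfies $|u_i(v)|>4d\,a_i$.*

Suppose a block does not. Over its $b$ odd indices, form the matrix
$$F_{ik}=u_i(x_k-x_{k+1})/a_i .$$
It has rank at most $d$ and unit diagonal, and its off-diagonal entries are at least $-\beta/a_i\ge-\alpha$.

Suppose row $i$ has $p$ off-diagonal entries above $\alpha$. By $\beta$-sortedness, $u_i$ then falls by at least $p(\alpha a_i-\beta)\ge p\alpha a_i/2$ within the block. Hence $p\le q$.

Join $i$ and $k$ by an edge if $F_{ik}>\alpha$ or $F_{ki}>\alpha$. This graph has average degree at most $2q$. By Turán's theorem it has an independent set of size at least $b/(2q+1)>N$. The corresponding principal submatrix contradicts the definition of $N$, which proves the claim.

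Let $v_p$ be the difference that the claim supplies for block $p$. Let $D_p$ be the largest absolute determinant of $d$ vectors from $\{re_1,\dots,re_d,v_1,\dots,v_p\}$, and expand $v_p$ in a basis attaining $D_{p-1}$.

For the index $i$ of block $p$, every vector in this basis has $|u_i(\cdot)|\le2a_i$, by (11) and $r<a_i$. Since $|u_i(v_p)|>4d\,a_i$, some coefficient exceeds $2$ in absolute value. Exchanging that basis vector for $v_p$ shows that $D_p>2D_{p-1}$.

We have $D_0=r^d$, and $D_p\le(2\sqrt d)^d$ by (1) and Hadamard's inequality. There are thus at most $d\log_2(2\sqrt d/r)=O(dL)$ blocks, and $n=O(bdL)$. □

*Proof of (a).* Let $n=\lceil C''m\log m\rceil$ for a sufficiently large constant $C''$. We first show that every nonempty $A\subseteq X_0$ has a sample of $n$ points, *every* ordering of which excludes at least half of $A$.

Draw the sample independently and uniformly from $A$. Call an ordered tuple of $4m$ sample positions *bad* if the fraction of the other sample entries that it excludes exceeds the fraction of $A$ that it excludes by more than $1/4$. By Hoeffding's inequality, each tuple is bad with probability at most $e^{-(n-4m)/8}$. There are at most $n^{4m}$ tuples, so some sample has no bad tuple. Fix such a sample, which requires no queries.

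Now take any ordering of this sample. Choose $4m+1$ entries at random, and hold out one of them at random. By Lemma 5, the other $4m$ exclude it with probability at least $3/4$. Hence some sublist of length $4m$ excludes at least $3/4$ of the other sample entries. That sublist is not bad, so it excludes at least half of $A$.

The algorithm starts with $A=X_0$. In each round it takes such a sample, sorts it by the sorting theorem, and deletes the excluded points from $A$. The set is empty after at most $1+\log_2|X_0|=O(dL)$ rounds. The algorithm then sorts all sampled entries together and outputs the first.

With probability at least $1-O(dL)/n^2\ge2/3$, all of these lists are $\beta$-sorted for $w$. In that event, every point of $X_0$ has score at most $r$ above that of some sampled point. Therefore
$$\mathrm{Reg}(\hat x)\le\delta/4+r+\beta\le\delta .$$
The number of queries is $O(ndL\log^2(ndL))$, which is the stated bound. □

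*Proof of (b).* Factor an $N\times N$ matrix attaining $N(d,\alpha)$ as $F_{ik}=\langle u_i,x_k\rangle$ with $u_i,x_k\in\mathbb R^d$. Let $X=\{x_1,\dots,x_N\}$, and let $w=\frac32\delta\,u_i$ for a uniformly random index $i$.

The scores have range at most $\frac32\delta(1+\alpha)\le1$. Every $x_k$ with $k\ne i$ has regret at least $\frac32\delta(1-\alpha)>\delta$. Any two such points differ in score by at most $3\alpha\delta\le\eta$, so the oracle may decide between them by their indices.

Fix the random seed of an algorithm that makes at most $K$ queries. When all queries are decided by indices, at most $2K+1$ points are queried or output. If $x_i$ is not among them, the true run is identical and the algorithm fails. The success probability is thus at most $(2K+1)/N$. Requiring it to be at least $2/3$ gives $K\ge N/3-1/2$. □
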